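# Multiscale Q-learning with linear function approximation: a Gibbs ODE limit and bounds relative to the optimal Q-function

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-timescale Q-learning with linear function approximation, in which the policy parameter moves faster than the Q-value parameter. The main theorem of Bhatnagar and Lakshmanan (2016) describes the limit of the Q-value parameters through a differential inclusion and gives no bound on its quality. We show by an example that this theorem fails as stated. We then modify the algorithm and prove a stronger conclusion. For every smooth policy class and every choice of features, the iterates almost surely track one explicit, well-posed ordinary differential equation. This equation weights policies by a Gibbs distribution that concentrates near the global minimizers of the search objective. When that objective is a Bellman residual, we bound the Q-value error and the policy loss in terms of the best policy in the class and the best approximation of the optimal Q-function alone. The bounds hold when a coupling constant is below one, as it is for all discount factors near one, and this threshold is exact. A further explicit condition gives convergence to a single deterministic point.

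**Keywords** Q-learning · Linear function approximation · Two-timescale stochastic approximation · Simultaneous perturbation · Gibbs distribution · Performance bounds

## 1 Introduction

Reinforcement learning solves Markov decision processes (MDPs) from observed transitions. In large problems the value function is usually replaced by a linear combination of features. For a fixed policy, temporal difference (TD) learning then converges, and its error is controlled by the best approximation the features allow (Tsitsiklis and Van Roy 1997).

Much less is known for control. Q-learning (Watkins and Dayan 1992) and its on-policy relative SARSA converge with linear features under restrictive conditions on the sampling policy (Melo et al. 2008; Chen et al. 2022). Under weaker conditions one obtains convergence to a bounded region (Zhang et al. 2023). Even when the optimal Q-function $Q^*$ lies in the span of the features, Q-learning can have wrong limits (Gopalan and Thoppe 2022; Mehta and Meyn 2026).

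Bhatnagar and Lakshmanan (2016), referred to below as BL, proposed the algorithm QW-FA. It replaces the minimization in Q-learning by a fast policy search based on simultaneous perturbation stochastic approximation (SPSA). Their main result, Theorem 3, states that the Q-value parameters converge to an internally chain transitive set of a differential inclusion (DI). This DI ranges over all stationary points of the search objective and all values of the noise. In their Remark 3 they observe that a well-posed ordinary differential equation (ODE) would give a much stronger result. They also leave open the error in the Q-values and the performance of the policies.

Later analyses of the general case also lead to inclusions. Yaji and Bhatnagar (2020) treat two timescales with Markov noise. Borkar (2024) obtains a DI that ranges over all invariant measures of the fast flow, and notes that selecting among them calls for noise on a larger scale. For the ordering of timescales used by BL, Bhatnagar et al. (2023) prove near-optimality with look-up tables. Panda and Bhatnagar (2025) allow function approximation under the average reward criterion. They obtain a DI and finite-time bounds on the error in evaluating the current policy.

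In this paper we prove the following.

1. Theorem 3 of BL is false for QW-FA itself (Proposition 2). The algorithm must therefore be changed before the theorem can be strengthened.
2. A modified algorithm tracks an explicit ODE with a real analytic drift, under the assumptions of BL on the MDP, the policies and the features (Theorem 1). The policy search is global, and no convexity of the objective is needed.
3. With a Bellman residual as the search objective, the Q-value error and the policy loss obey explicit bounds (Theorem 2). The only approximation error in these bounds is that of $Q^*$. They require a constant $\rho$, which does not depend on the costs, to be below one. For every discount factor they can fail when $\rho$ is arbitrarily close to one from above (Proposition 3).
4. Under one more explicit inequality, the Q-value parameters converge to a deterministic point (Theorem 3).

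The closest earlier performance bound is that of Van Roy (2006), whose loss criterion we use. His bound concerns fixed points under state aggregation and has order $\varepsilon/(1-\gamma)$, where $\varepsilon$ is the approximation error and $\gamma$ the discount factor. It needs no condition like $\rho<1$. Ours concerns the iterates and allows arbitrary features, and its coefficient of $\varepsilon$ stays bounded as $\gamma\to1$.

Several ingredients are known. Injected noise for global search goes back at least to Gelfand and Mitter (1991), and BL mention it as a possibility. Maryak and Chin (2008) study global search with SPSA. Holding a perturbation for many transitions appears in Bhatnagar et al. (2003). Projected Langevin recursions are analysed by Lamperski (2021), and Langevin sampling inside stochastic approximation by De Bortoli et al. (2021). Our averaging proof uses the two-point maximum principle (Ishii and Lions 1990; Andrews and Clutterbuck 2011) and inf-convolution (Crandall et al. 1992). The identity (3.7) appears in the work of Ollivier (2018) and Liu and Olshevsky (2021) on TD learning.

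Section 2 describes the framework and the algorithms. Section 3 contains the analysis, Section 4 the counterexamples, and Section 5 our conclusions. Three preliminary lemmas are proved in the Appendix.

## 2 The framework and algorithm

### 2.1 The framework

Consider an MDP with a finite state space $S$, finite action sets $A(i)$, transition probabilities $p(i,a,j)$, costs $g(i,a)$ and discount factor $\gamma\in(0,1)$. Functions of the state-action pair $y=(i,a)$ are viewed as column vectors. The optimal Q-function and the optimal cost satisfy

$$Q^*(i,a)=g(i,a)+\gamma\sum_jp(i,a,j)J^*(j),\qquad J^*(j)=\min_bQ^*(j,b).$$

We approximate $Q^*$ by $\Phi\theta$, where $\Phi$ has rows $\phi_y^T$ and $\theta\in D\subset\mathbb R^d$. Stationary randomized policies $\pi_w$ are parameterized by $w\in C\subset\mathbb R^N$. Let $\Gamma_1$ and $\Gamma_2$ be the Euclidean projections onto $D$ and $C$.

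The following assumptions are those of BL, slightly weakened. Perturbed parameters may leave $C$, so the first two refer to an open set containing a compact convex neighbourhood $C^+$ of $C$.

**Assumption 1** *The state process is irreducible under each $\pi_w$.*

**Assumption 2** *Each $\pi_w(i,a)$ is positive and continuously differentiable in $w$.*

**Assumption 3** *The matrix $\Phi$ has full column rank.*

**Assumption 4** *The sets $C$ and $D$ are compact and convex, and $C$ has nonempty interior.*

Under $\pi_w$, the state-action pairs form an irreducible chain with transition matrix $P_w((i,a),(j,b))=p(i,a,j)\pi_w(j,b)$. Let $f_w$ be its stationary distribution, with state marginal $d_w$. Put $\mathbb F_w=\operatorname{diag}(f_w)$ and $\langle u,v\rangle_w=u^T\mathbb F_wv$, with associated norm $\|\cdot\|_w$. Let $T_wQ=g+\gamma P_wQ$, and let $Q^w$ be the fixed point of $T_w$. The mean TD update is

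$$h(\theta,w)=\Phi^T\mathbb F_w(T_w\Phi\theta-\Phi\theta).\tag{2.1}$$

### 2.2 Two-timescale Q-learning with cyclic perturbations (QW-FA)

Take $N$ columns, other than the constant one, of a normalized Hadamard matrix. QW-FA lets $\Delta_n\in\{-1,1\}^N$ cycle through the rows of the resulting array. In state $X_n$ it draws the action $Z_n$ from $\pi_{w_n+\delta\Delta_n}$, where $\delta>0$ is fixed. It draws $Z'_{n+1}$ from the same policy in the next state $X_{n+1}$, and sets

$$\theta_{n+1}=\Gamma_1\Big(\theta_n+b(n)\phi_{X_n,Z_n}\big(g(X_n,Z_n)+\gamma\theta_n^T\phi_{X_{n+1},Z'_{n+1}}-\theta_n^T\phi_{X_n,Z_n}\big)\Big),\tag{2.2}$$

$$w_{n+1}=\Gamma_2\big(w_n-a(n)\,\theta_n^T\phi_{X_n,Z_n}\Delta_n/\delta\big).\tag{2.3}$$

Here $b(n)=o(a(n))$. Recursion (2.3) is meant to minimize

$$R(\theta,w)=f_w^T\Phi\theta.$$

Theorem 2 of BL asserts that, for small $\delta$, $w_n$ approaches a small neighbourhood of the set $w(\theta)$ of Kuhn–Tucker points of $R(\theta,\cdot)$ on $C$. Their Theorem 3 asserts that the limit set of $\theta_n$ is invariant and internally chain transitive for a DI. At interior points of $D$, the right side of that DI is the closed convex upper semicontinuous envelope of the vectors $h(\theta,w)+Y$. Here $w$ ranges over the closed neighbourhood of $w(\theta)$, and $Y$ over the values of the martingale noise in (2.2).

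### 2.3 Two-timescale Q-learning with Gibbs policy search (QG-FA)

We draw the perturbation at random and hold it for a batch of transitions. We also let its size decrease, and add to the policy step a multiple of the perturbation.

Fix a temperature $\tau>0$. Let $\Delta_n\in\{-1,1\}^N$ be drawn independently of the past, with $E\Delta_n=0$ and $E\Delta_n\Delta_n^T=I$. A uniformly chosen row of the array in Section 2.2 has these properties.

At iteration $n$, follow $\pi_{w_n+\delta(n)\Delta_n}$ for $L(n)$ transitions from the current state. This gives state-action pairs $Y_0,\dots,Y_{L(n)}$. The last action is not executed, and the next iteration starts from the last state. Form

$$\hat h_n=\frac1{L(n)}\sum_{k<L(n)}\phi_{Y_k}\big(g(Y_k)+\gamma\theta_n^T\phi_{Y_{k+1}}-\theta_n^T\phi_{Y_k}\big),\qquad \hat U_n=\frac1{L(n)}\sum_{k<L(n)}m(\theta_n,Y_k),$$

and update

$$\theta_{n+1}=\Gamma_1\big(\theta_n+b(n)\hat h_n\big),\tag{2.4}$$

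$$w_{n+1}=\Gamma_2(w_n+z_n),\qquad z_n=\Big(\sqrt{2\tau a(n)}-\frac{a(n)\hat U_n}{\delta(n)}\Big)\Delta_n.\tag{2.5}$$

The search objective is $U(\theta,w)=\sum_yf_w(y)m(\theta,y)$. We allow two measurements $m$.

- The choice $m(\theta,y)=\theta^T\phi_y$ gives $U=R$, the objective of BL.
- The choice $m(\theta,y)=g(y)/(1-\gamma)-\theta^T\phi_y$ gives $U=B$, the scaled mean Bellman residual

$$B(\theta,w)=\frac{f_w^T(T_w\Phi\theta-\Phi\theta)}{1-\gamma}=f_w^T(Q^w-\Phi\theta).\tag{2.6}$$

**Assumption 5** *The sequences $a(n),b(n),\delta(n),L(n)$ are positive and deterministic, and the perturbed parameters lie in $C^+$. Moreover,*

$$\delta(n)\to0,\quad \frac{a(n)}{\delta(n)^2}\to0,\quad L(n)\delta(n)\to\infty,\quad \frac{b(n)}{a(n)}\downarrow0,\quad \sum_nb(n)=\infty,\quad \sum_n\frac{b(n)^2}{a(n)}<\infty.$$

An example is $a(n)=(n+1)^{-2/3}$, $b(n)=(n+1)^{-1}$, $\delta(n)=\delta_0(n+1)^{-1/6}$ and $L(n)=\lceil(n+1)^{1/3}\rceil$. Assumption 5 implies $a(n)\to0$ and $\sum_nb(n)^2<\infty$.

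*Remark 1* Like QW-FA, the algorithm uses one trajectory and stores $O(d+N)$ numbers. It needs neither derivatives of $\pi_w$ nor a minimization over actions.

## 3 Convergence analysis

### 3.1 An overview of the proof

Define a probability measure on $C$ and a vector field by

$$\mu_\theta(dw)=\frac{e^{-U(\theta,w)/\tau}\,dw}{\int_Ce^{-U(\theta,w')/\tau}\,dw'},\qquad H(\theta)=\int_Ch(\theta,w)\,\mu_\theta(dw).\tag{3.1}$$

The analysis has four steps.

(i) Lemma 1 shows that (2.5) has the first two moments of a Langevin step. Lemma 2 bounds averages under Gibbs distributions.

(ii) Lemmas 3 and 4 construct test functions for the faster recursion that the projection cannot increase. No smoothness of the boundary of $C$ is needed.

(iii) Proposition 1 shows that, on the slower timescale, functions of $w_n$ can be replaced by their $\mu_{\theta_n}$-averages. Theorem 1 follows.

(iv) For $U=B$, Lemma 5 bounds the policy loss by the Q-value error and feeds this bound back into the TD dynamics. The gain of this loop is $\rho$. Theorems 2 and 3 follow.

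Throughout, $\mathcal F_n$ is the history before $\Delta_n$ is drawn, and $K$ denotes a deterministic constant that may change from line to line.

### 3.2 The proof of convergence

**Lemma 1** *The map $w\mapsto f_w$ is continuously differentiable, and $\hat h_n$ is uniformly bounded. With deterministic bounds on all remainders, $\|z_n\|=O(\sqrt{a(n)})$ and*

$$E[z_n\mid\mathcal F_n]=-a(n)\nabla_wU(\theta_n,w_n)+o(a(n)),\qquad E[z_nz_n^T\mid\mathcal F_n]=2\tau a(n)I+o(a(n)),$$

$$E[\hat h_n\mid\mathcal F_n]=h(\theta_n,w_n)+o(1).$$

*Proof* See the Appendix. □

For a continuous function $V$ on $C$, define its soft minimum

$$[V]_\tau=-\tau\log\Big(\frac1{\operatorname{vol}C}\int_Ce^{-V(w)/\tau}dw\Big).$$

It is monotone in $V$, and $[V+c]_\tau=[V]_\tau+c$ for constants $c$.

**Lemma 2** *Let $V$ have Lipschitz constant $K_V$, and let $\mu$ have density proportional to $e^{-V/\tau}$ on $C$. Then*

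$$\int V\,d\mu\le[V]_\tau\le\min_CV+N\tau\Big(1+\log\Big(1+\frac{K_V\operatorname{diam}C}{N\tau}\Big)\Big).$$

*Proof* See the Appendix. □

**Lemma 3** *Let $\Omega\subset\mathbb R^N$ be open and strictly convex, with smooth boundary and diameter at most $K_3$. Let $V$ and $\psi$ be smooth on $\mathbb R^N$, with $\|\nabla V\|\le K_1$ and $|\psi|\le K_2$ on $\Omega$, where $K_1>0$. Let $\bar\psi$ be the average of $\psi$ over $\Omega$ with weight $e^{-V/\tau}$. Then there is $u\in C^\infty(\bar\Omega)$ with zero normal derivative on $\partial\Omega$ such that*

$$\tau\operatorname{tr}\nabla^2u-\nabla V^T\nabla u=\bar\psi-\psi,\qquad\|\nabla u\|\le K_0.\tag{3.2}$$

*The constant $K_0$ depends only on $\tau,K_1,K_2,K_3$.*

*Proof* See the Appendix. □

Call a continuous function $\psi$ on $D\times C$ *centred* if $\int\psi(\theta,w)\mu_\theta(dw)=0$ for every $\theta\in D$.

**Lemma 4** *Let $\psi$ be centred, $\bar\theta\in D$ and $\eta>0$. There are a Lipschitz function $F$ on $C$ and constants $r>0$ and $n_0$ such that*

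$$E[F(w_{n+1})-F(w_n)\mid\mathcal F_n]\le a(n)\big(\eta-\psi(\theta_n,w_n)\big)$$

*whenever $n\ge n_0$ and $\|\theta_n-\bar\theta\|\le r$.*

*Proof* It suffices to prove the inequality with $K\eta$ in place of $\eta$, where $K$ does not depend on $\eta\in(0,1)$.

*Step 1: a smooth problem.* Put $K_1=2+\max\|\nabla_wU\|$, $K_2=2+\max|\psi|$ and $K_3=2+\operatorname{diam}C$, with maxima over $D\times C$. Let $K_0$ be given by Lemma 3. Fix a closed ball in $C$ with centre $w^\circ$ and radius $r^\circ>0$. Make the following choices in order.

(a) Choose smooth $V$ and $\psi_1$ such that, on $C$, the functions $V$, $\nabla V$ and $\psi_1$ are within $\eta$ of $U(\bar\theta,\cdot)$, $\nabla_wU(\bar\theta,\cdot)$ and $\psi(\bar\theta,\cdot)$.

(b) Choose $\alpha>0$ such that $\nabla V$ and $\psi_1$ change by at most $\eta$ between any $x\in C$ and any $y$ with $\|x-y\|\le\alpha K_0$.

(c) Choose an open, smooth, strictly convex $\Omega\supset C$ whose points lie within $\min(1,\alpha\eta r^\circ)$ of $C$. Take it so close to $C$ that $\|\nabla V\|\le K_1$ and $|\psi_1|\le K_2$ on $\Omega$, and that the $e^{-V/\tau}$-weighted averages of $\psi_1$ over $\Omega$ and over $C$ differ by at most $\eta$.

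Choice (c) is possible because smooth strictly convex bodies are dense among convex bodies in the Hausdorff metric (Schneider 2014).

Let $u$ solve (3.2) for $\psi_1$. On $C$, the probability densities proportional to $e^{-V/\tau}$ and $e^{-U(\bar\theta,\cdot)/\tau}$ have ratio between $e^{-2\eta/\tau}$ and $e^{2\eta/\tau}$. Since $\psi$ is centred, $|\bar\psi_1|\le K\eta$. For $x\in\mathbb R^N$, define

$$F(x)=\min_{y\in\bar\Omega}\Big\{u(y)+\frac{\|x-y\|^2}{2\alpha}\Big\}+\frac\eta2\|x-w^\circ\|^2.\tag{3.3}$$

This function is Lipschitz on $C$.

*Step 2: projection does not increase $F$.* Let $x'=\Gamma_2(x)$ and $\nu=x-x'$. Then $\nu^T(x'-y)\ge0$ for all $y\in C$. It follows that

$$\nu^T(x'-y)\ge-\alpha\eta r^\circ\|\nu\|\quad(y\in\bar\Omega),\qquad \nu^T(x'-w^\circ)\ge r^\circ\|\nu\|.$$

For every $y$ we have $\|x-y\|^2-\|x'-y\|^2\ge2\nu^T(x'-y)$. Hence

$$F(x)-F(x')\ge-\eta r^\circ\|\nu\|+\eta r^\circ\|\nu\|=0.$$

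*Step 3: a one-sided expansion.* Let $x\in C$, and let $y$ attain the minimum in (3.3). At a point $y\in\partial\Omega$ with outward normal $\mathbf n$, the minimized function has normal derivative $\mathbf n^T(y-x)/\alpha>0$. Thus the minimizer lies in $\Omega$. Consequently $\nabla u(y)=(x-y)/\alpha$ and $\|x-y\|\le\alpha K_0$.

As $x$ ranges over $C$, these minimizers form a compact subset of $\Omega$. For all small $z$, uniformly in $x$, we may therefore use $y+z$ as a candidate in the definition of $F(x+z)$. With Step 2, this gives

$$F(\Gamma_2(x+z))-F(x)\le u(y+z)-u(y)+\eta(x-w^\circ)^Tz+\frac\eta2\|z\|^2.$$

Take $x=w_n$ and $z=z_n$. By Taylor's theorem and Lemma 1, the conditional expectation of the right side is at most

$$a(n)\big(\tau\operatorname{tr}\nabla^2u(y)-\nabla_wU(\theta_n,w_n)^T\nabla u(y)+K\eta+o(1)\big).$$

For $r$ small and $\|\theta_n-\bar\theta\|\le r$, choices (a) and (b) give

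$$\|\nabla_wU(\theta_n,w_n)-\nabla V(y)\|\le3\eta,\qquad|\psi(\theta_n,w_n)-\psi_1(y)|\le3\eta.$$

Now apply (3.2), recalling that $K_0$ does not depend on $\eta$, and take $n_0$ large. □

**Definition 1** A uniformly bounded random sequence $\xi_j$ is *negligible* if, for every $\eta>0$, there are constants $p_n\to0$ with the following property. With conditional probability at least $1-p_n$ given $\mathcal F_n$,

$$\Big|\sum_{j=k}^lb(j)\xi_j\Big|\le\eta\Big(1+\sum_{j=k}^lb(j)\Big)\quad\text{for all }l\ge k\ge n.\tag{3.4}$$

A vector sequence is negligible if its components are.

Sums of negligible sequences are negligible. So are sequences dominated by a deterministic null sequence. By Doob's inequality and $\sum b(n)^2<\infty$, so are bounded martingale differences.

The events (3.4) increase with $n$. Hence, almost surely, for every $\eta$ they hold for all large $n$. In particular, a negligible sequence almost surely does not affect the long-run average

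$$\overline{\operatorname{av}}\,(x_n)=\limsup_{n\to\infty}\frac{\sum_{j\le n}b(j)x_j}{\sum_{j\le n}b(j)}.$$

**Proposition 1** *If $\psi$ is centred, then $\psi(\theta_n,w_n)$ is negligible.*

*Proof* Fix $\eta$ and apply Lemma 4 at each point of $D$. By compactness, finitely many of the resulting balls cover $D$ even after their radii $r_i$ are halved. Let $F_i$ be the corresponding functions.

We have $\|\theta_{j+1}-\theta_j\|\le Kb(j)$. Choose $t_0\in(0,1]$ with $Kt_0\le\min_ir_i/2$. Cut $\{k,\dots,l\}$ into consecutive pieces, closing each piece as soon as its sum of $b(j)$ reaches $t_0$. There are at most $1+t_0^{-1}\sum_{j=k}^lb(j)$ pieces. On each piece, $\theta_j$ stays in one of the full balls, say the $i$th.

Put $c_j=b(j)/a(j)$ and $M^i_{j+1}=F_i(w_{j+1})-E[F_i(w_{j+1})\mid\mathcal F_j]$. For $k\ge n$ and $n$ large, Lemma 4 gives, on that piece,

$$b(j)\psi(\theta_j,w_j)\le\eta b(j)+c_j\big(F_i(w_j)-F_i(w_{j+1})\big)+c_jM^i_{j+1}.$$

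Since $c_j$ is nonincreasing, summation by parts bounds the sum of the middle terms by $2c_n\max_C|F_i|$. This is at most $\eta t_0/2$ for large $n$.

Next, $|M^i_{j+1}|\le K\sqrt{a(j)}$. By Doob's inequality, outside an event of conditional probability at most $K\sum_{j\ge n}b(j)^2/a(j)$,

$$\max_i\sup_{l\ge n}\Big|\sum_{j=n}^lc_jM^i_{j+1}\Big|\le\frac{\eta t_0}4.$$

The last two terms then contribute at most $\eta t_0$ per piece. Therefore

$$\sum_{j=k}^lb(j)\psi(\theta_j,w_j)\le2\eta\Big(1+\sum_{j=k}^lb(j)\Big).$$

Applying the same argument to $-\psi$ completes the proof. □

**Corollary 1** *The sequence $\hat h_n-H(\theta_n)$ is negligible. For each $\vartheta\in D$ there is a negligible sequence $\xi_n$ such that*

$$\tfrac12\|\theta_{n+1}-\vartheta\|^2\le\tfrac12\|\theta_n-\vartheta\|^2+b(n)\big((\theta_n-\vartheta)^TH(\theta_n)+\xi_n\big).\tag{3.5}$$

*Proof* By Lemma 1, $\hat h_n-H(\theta_n)$ is the sum of a bounded martingale difference, a uniformly vanishing term and $h(\theta_n,w_n)-H(\theta_n)$. Proposition 1 applies to the last term. The same decomposition works after taking the inner product with $\theta_n-\vartheta$. Since $\Gamma_1$ is nonexpansive, (3.5) holds with

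$$\xi_n=(\theta_n-\vartheta)^T\big(\hat h_n-H(\theta_n)\big)+\tfrac12b(n)\|\hat h_n\|^2.\qquad\square$$

Both $U$ and $h$ are affine in $\theta$, and $C$ is compact. Hence $H$ is real analytic on $\mathbb R^d$, and in particular Lipschitz on $D$. Consider the projected ODE

$$\dot\theta=\hat\Gamma_1(H(\theta)),\qquad\hat\Gamma_1(H(\theta))=\lim_{s\downarrow0}\frac{\Gamma_1(\theta+sH(\theta))-\theta}s.\tag{3.6}$$

We use two standard facts.

- For Lipschitz $H$, the absolutely continuous solutions of (3.6) are exactly the paths in $D$ that satisfy $(\theta-\vartheta)^T(\dot\theta-H(\theta))\le0$ for all $\vartheta\in D$, at almost every time. There is a unique solution from each initial point, and these solutions form a continuous semiflow $\Psi_t$ (Brézis 1973; Brogliato et al. 2006).
- If a continuous path $x(\cdot)$ in $D$ satisfies $\sup_{0\le s\le T}\|x(t+s)-\Psi_s(x(t))\|\to0$ as $t\to\infty$ for every $T$, then its limit set is compact, connected, invariant and internally chain transitive for $\Psi$ (Benaïm 1999, Proposition 5.3 and Theorem 5.7).

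Let $\bar\theta(\cdot)$ interpolate linearly the values $\theta_n$ at the times $\sum_{j<n}b(j)$. Let $G$ be the set of limit points of $\theta_n$.

**Theorem 1** *Let Assumptions 1, 2, 4 and 5 hold, let $U=R$ or $U=B$, and let $\tau>0$. Almost surely:*

*(i) For every $T$, $\sup_{0\le s\le T}\|\bar\theta(t+s)-\Psi_s(\bar\theta(t))\|\to0$ as $t\to\infty$.*

*(ii) The iterates $\theta_n$ converge to $G$, which is a compact, connected, invariant and internally chain transitive set of the ODE (3.6).*

*(iii) With $K_U=\max_{D\times C}\|\nabla_wU\|$,*

$$\overline{\operatorname{av}}\,\Big(U(\theta_n,w_n)-\min_{w\in C}U(\theta_n,w)\Big)\le\omega(\tau):=N\tau\Big(1+\log\Big(1+\frac{K_U\operatorname{diam}C}{N\tau}\Big)\Big).$$

*Proof* The shifted paths $\bar\theta(t+\cdot)$ are uniformly bounded and uniformly Lipschitz. Let $x(\cdot)$ be a locally uniform limit of these paths along times tending to infinity.

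Sum (3.5) and pass to the limit using (3.4). Almost surely, for every such $x$, all $s<t$, and all $\vartheta$ in a countable dense subset of $D$,

$$\tfrac12\|x(t)-\vartheta\|^2-\tfrac12\|x(s)-\vartheta\|^2\le\int_s^t(x(r)-\vartheta)^TH(x(r))\,dr.$$

By continuity this holds for every $\vartheta\in D$. Differentiating at the points where $x$ is differentiable shows that $x$ solves (3.6). Thus every limit of shifted paths is a trajectory of $\Psi$. The Arzelà–Ascoli theorem and the continuity of $\Psi$ give (i), and (ii) follows.

For (iii), apply Proposition 1 to $U(\theta,w)-\int U(\theta,\cdot)\,d\mu_\theta$, and then use Lemma 2. □

*Remark 2* For $U=R$, Theorem 1 gives the well-posed ODE asked for in Remark 3 of BL. By Markov's inequality, $H(\theta)$ is within $O(\sqrt{\omega(\tau)})$ of the convex hull of

$$\{h(\theta,w):R(\theta,w)\le\min_CR(\theta,\cdot)+\sqrt{\omega(\tau)}\}.$$

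Thus the influence of Kuhn–Tucker points that are not globally optimal vanishes as $\tau\to0$. The range of the noise does not enter the limit at all.

### 3.3 Error bounds and convergence to a point

From now on $U=B$. Let $J_w$ be the discounted cost of $\pi_w$. As in Van Roy (2006), we measure the loss of a policy under its own stationary distribution:

$$\ell(w)=f_w^T(Q^w-Q^*)=\gamma\sum_id_w(i)\big(J_w(i)-J^*(i)\big)\ge0.$$

Put $\ell_\tau=[\ell]_\tau$. By Lemma 2, $\ell_\tau\le\min_C\ell+O(\tau\log(1/\tau))$ as $\tau\to0$. Let

$$\varepsilon=\min_{\theta\in D}\|\Phi\theta-Q^*\|_\infty,$$

and let $\theta^\circ$ attain this minimum.

Let $(Y_0,Y_1)$ be a stationary transition under $\pi_w$, and put $\mathcal E_w(v)=\frac12E(v(Y_1)-v(Y_0))^2$. Expanding the square gives

$$q_w(v):=\langle v,(I-\gamma P_w)v\rangle_w=(1-\gamma)\|v\|_w^2+\gamma\mathcal E_w(v).\tag{3.7}$$

Write

$$\operatorname{sp}(v)=\max v-\min v,\qquad\operatorname{osc}(v)=\max_{w,w'\in C}(f_w-f_{w'})^Tv\le\operatorname{sp}(v).$$

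Taking suprema over $w\in C$ and nonzero $v$ in the column space of $\Phi$, define the finite constants

$$\rho=(1-\gamma)\sup\frac{\|v\|_\infty\operatorname{osc}(v)}{q_w(v)},\qquad\Lambda=\sup\frac{\operatorname{sp}(v)^2}{q_w(v)},\qquad\kappa=\sqrt{(1-\gamma)\Lambda}.\tag{3.8}$$

None of them depends on the costs. Since $\|v\|_\infty\le\|v\|_w+\operatorname{sp}(v)$, we have $\rho\le\kappa(1+\kappa)$.

By irreducibility and compactness, $\operatorname{sp}(v)^2\le\Lambda_0\mathcal E_w(v)$ for all $v$ and all $w\in C$, where $\Lambda_0$ depends only on the chains $P_w$. Also $\mathcal E_w(v)\le2\|v\|_w^2$, so $q_w\ge\mathcal E_w/2$ and $\Lambda\le2\Lambda_0$. Therefore $\rho=O(\sqrt{1-\gamma})$, and $\rho<1$ for all $\gamma$ near one, whatever the features and costs.

When $\rho<1$, set

$$E_1=\frac{(1+\kappa)(\ell_\tau+2\varepsilon)+\varepsilon\sqrt{2/(1-\gamma)}}{1-\rho},\qquad E_2=2\varepsilon+\kappa E_1.$$

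For $\theta\in D$ and $v$ in the column space of $\Phi$, define $x=x(\theta,v)\ge0$ by $(1-\gamma)x^2=\int q_w(v)\,\mu_\theta(dw)$. Some $w\in C$ has $q_w(v)\le(1-\gamma)x^2$. Hence

$$\operatorname{sp}(v)\le\kappa x,\qquad\|v\|_\infty\le(1+\kappa)x,\qquad\|v\|_\infty\operatorname{osc}(v)\le\rho x^2.\tag{3.9}$$

**Lemma 5** *For every $\theta\in D$,*

$$\int\ell\,d\mu_\theta\le\ell_\tau+\operatorname{osc}(\Phi\theta-Q^*).\tag{3.10}$$

*If $\rho<1$ and $x=x(\theta,\Phi(\theta-\theta^\circ))$, then*

$$(\theta-\theta^\circ)^TH(\theta)\le-(1-\gamma)(1-\rho)\,x\,(x-E_1).\tag{3.11}$$

*Proof* Let $e=\Phi\theta-Q^*$. By (2.6), $\ell(w)=B(\theta,w)+f_w^Te$. Lemma 2 and the monotonicity of the soft minimum give

$$\int\ell\,d\mu_\theta\le[B(\theta,\cdot)]_\tau+\max_wf_w^Te\le\ell_\tau-\min_wf_w^Te+\max_wf_w^Te.$$

This is (3.10).

Let $r_w=T_wQ^*-Q^*$. The Bellman equation and stationarity give

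$$r_w\ge0,\qquad f_w^Tr_w=(1-\gamma)\ell(w),\qquad\text{and hence}\quad|\langle v,r_w\rangle_w|\le(1-\gamma)\|v\|_\infty\ell(w).\tag{3.12}$$

Put $v=\Phi(\theta-\theta^\circ)$ and $\zeta=\Phi\theta^\circ-Q^*$. Then

$$(\theta-\theta^\circ)^Th(\theta,w)=-q_w(v)+\langle v,r_w\rangle_w-\langle v,(I-\gamma P_w)\zeta\rangle_w.$$

By stationarity, the last inner product equals $E[\zeta(Y_1)(v(Y_1)-\gamma v(Y_0))]$. Moreover,

$$E\big(v(Y_1)-\gamma v(Y_0)\big)^2=(1-\gamma)^2\|v\|_w^2+2\gamma\mathcal E_w(v)\le2q_w(v).$$

That inner product is therefore at most $\varepsilon\sqrt{2q_w(v)}$ in absolute value.

Integrate against $\mu_\theta$ and use (3.10), (3.12) and Jensen's inequality:

$$\frac{(\theta-\theta^\circ)^TH(\theta)}{1-\gamma}\le-x^2+\|v\|_\infty\big(\ell_\tau+2\varepsilon+\operatorname{osc}(v)\big)+\varepsilon\sqrt{\frac2{1-\gamma}}\;x.$$

Now (3.9) gives (3.11). □

Let $s_{\min}$ and $s_{\max}$ be the minimum and maximum of $\|\Phi\theta\|_\infty$ over $\|\theta\|=1$. Assumption 3 gives $s_{\min}>0$.

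**Theorem 2** *Let Assumptions 1–5 hold, with $U=B$ and $\rho<1$. For every $\tau>0$, almost surely,*

$$\overline{\operatorname{av}}\,\big(\ell(w_n)\big)\le\ell_\tau+E_2,\tag{3.13}$$

$$\overline{\operatorname{av}}\,\big(\|\Phi\theta_n-Q^*\|_\infty\big)\le\varepsilon+(1+\kappa)E_1,\tag{3.14}$$

$$\limsup_{n\to\infty}\|\Phi\theta_n-Q^*\|_\infty\le\varepsilon+\frac{s_{\max}}{s_{\min}}(1+\kappa)E_1.\tag{3.15}$$

*In particular, if $\kappa\le1/2$, then*

$$\overline{\operatorname{av}}\,\big(\ell(w_n)\big)\le(1+6\kappa)\ell_\tau+(8+6\sqrt\Lambda)\,\varepsilon.\tag{3.16}$$

*Proof* Let $x_n=x(\theta_n,\Phi(\theta_n-\theta^\circ))$. Sum (3.5) with $\vartheta=\theta^\circ$. Use (3.11), the inequality $x(x-E_1)\ge(x^2-E_1^2)/2$ and $\sum b(n)=\infty$. This yields $\overline{\operatorname{av}}(x_n^2)\le E_1^2$, and hence $\overline{\operatorname{av}}(x_n)\le E_1$. Now (3.14) follows from (3.9).

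By (3.9) and (3.10), $\int\ell\,d\mu_{\theta_n}\le\ell_\tau+2\varepsilon+\kappa x_n$. The difference $\ell(w_n)-\int\ell\,d\mu_{\theta_n}$ is negligible by Proposition 1. This proves (3.13).

Along solutions of (3.6),

$$\frac d{dt}\,\frac12\|\theta-\theta^\circ\|^2\le(\theta-\theta^\circ)^TH(\theta).$$

By (3.9) and (3.11), the right side is negative when $\|\theta-\theta^\circ\|>(1+\kappa)E_1/s_{\min}$. Take a point of $G$ farthest from $\theta^\circ$. By invariance, it is the endpoint of a trajectory of unit duration inside $G$. If its distance exceeded this radius, slightly earlier points of the trajectory would be farther still. This contradiction proves (3.15).

Finally, $\kappa\le1/2$ gives $\rho\le3/4$. Then $E_1\le6\ell_\tau+12\varepsilon+6\varepsilon/\sqrt{1-\gamma}$, and (3.16) follows from (3.13). □

**Theorem 3** *In the setting of Theorem 2, suppose also that*

$$(1-\rho)\tau>3\rho(E_1+E_2)+\tfrac12\Lambda E_2.\tag{3.17}$$

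*Then (3.6) has a unique equilibrium $\theta^*$, which is globally exponentially stable. Almost surely $\theta_n\to\theta^*$, and the $b(n)$-weighted empirical distribution of $w_n$ converges weakly to $\mu_{\theta^*}$.*

*Proof* By Brouwer's theorem, $\theta\mapsto\Gamma_1(\theta+H(\theta))$ has a fixed point $\theta^*$. It satisfies $(\theta-\theta^*)^TH(\theta^*)\le0$ for all $\theta\in D$, so it is an equilibrium. Taking $\theta=\theta^\circ$ and using (3.11) gives $x(\theta^*,\Phi(\theta^*-\theta^\circ))\le E_1$. Thus $e^*=\Phi\theta^*-Q^*$ satisfies

$$\operatorname{sp}(e^*)\le E_2,\qquad\|e^*\|_\infty\le E_1+E_2.$$

Fix $\theta\in D$, and put $v=\Phi(\theta-\theta^*)$, $x=x(\theta,v)$ and $s=\operatorname{osc}(v)$. Then

$$(\theta-\theta^*)^TH(\theta)\le(\theta-\theta^*)^T\big(H(\theta)-H(\theta^*)\big)=-(1-\gamma)x^2+I_1-I_2,$$

where

$$I_1=\int\langle v,r_w\rangle_w\,d(\mu_\theta-\mu_{\theta^*}),\qquad I_2=\int\langle v,(I-\gamma P_w)e^*\rangle_w\,d(\mu_\theta-\mu_{\theta^*}).$$

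Let $\mu^t=\mu_{\theta^*+t(\theta-\theta^*)}$ for $0\le t\le1$. The $t$-derivative of its log-density is $\tau^{-1}\big(f_w^Tv-\int f_{w'}^Tv\,\mu^t(dw')\big)$. This is at most $s/\tau$ in absolute value. So, for continuous $\varphi$,

$$\Big|\int\varphi\,d(\mu_\theta-\mu_{\theta^*})\Big|\le\frac s\tau\max_t\int|\varphi|\,d\mu^t.\tag{3.18}$$

*The term $I_1$.* By (3.10), $\int\ell\,d\mu^t\le\ell_\tau+E_2+ts$. If $s\le\tau$, combine this with (3.12) and (3.18). If $s>\tau$, use (3.12) to bound the integrals against $\mu^0$ and $\mu^1$ separately. In both cases,

$$|I_1|\le(1-\gamma)\|v\|_\infty\,s\Big(1+\frac{2(\ell_\tau+E_2)}\tau\Big)\le(1-\gamma)\rho x^2\Big(1+\frac{2(E_1+E_2)}\tau\Big).$$

The last step uses (3.9) and $\ell_\tau\le E_1$.

*The term $I_2$.* Write $I-\gamma P_w=(1-\gamma)I+\gamma(I-P_w)$. Since $f_w^T(I-P_w)=0$, a constant may be subtracted from $v$ in the second part. Hence

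$$|\langle v,(I-\gamma P_w)e^*\rangle_w|\le(1-\gamma)\|v\|_\infty\|e^*\|_\infty+\tfrac12\operatorname{sp}(v)\operatorname{sp}(e^*).$$

By (3.18) and (3.9),

$$|I_2|\le\frac{(1-\gamma)x^2}\tau\Big(\rho(E_1+E_2)+\tfrac12\Lambda E_2\Big).$$

Under (3.17), these estimates give $(\theta-\theta^*)^TH(\theta)\le-cx^2$ for a constant $c>0$. Since $x\ge s_{\min}\|\theta-\theta^*\|/(1+\kappa)$, the point $\theta^*$ is globally exponentially stable. The only nonempty invariant subset of $D$ is then $\{\theta^*\}$, and Theorem 1 gives $\theta_n\to\theta^*$. The last claim follows from Proposition 1, applied to a countable dense family of continuous functions on $C$. □

*Remark 3*

1. The constants $E_1$ and $E_2$ are bounded as functions of $\tau$, so (3.17) holds for all large $\tau$. If $\kappa\le1/2$, it holds as soon as
$$\tau>(27+2\Lambda)\big(6\kappa\ell_\tau+(8+6\sqrt\Lambda)\varepsilon\big).$$
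Low temperatures are therefore allowed when $\varepsilon$ and $\kappa\ell_\tau$ are small.

2. The proofs use no property of $Q^*$ other than $T_wQ^*\ge Q^*$ for $w\in C$. They remain valid if $Q^*$ is replaced by the optimal Q-function over policies that may use a different $w\in C$ in each state. If the policy class is a product over states, then $\min_C\ell=0$ for this choice. If also $\varepsilon=0$, the bounds of Theorem 2 are $O(\tau\log(1/\tau))$.

## 4 Counterexamples

Throughout this section, $\sigma(w)=1/(1+e^{-w})$, $S=A(i)=\{0,1\}$, $d=N=1$ and $\pi_w(i,1)=\sigma(w)$.

### 4.1 The algorithm QW-FA

Let the next state equal the current action. Take

$$\phi_{i,a}=3+a-2i,\qquad g(i,a)=3+15i,\qquad\gamma=\tfrac12,\qquad C=[-10,10],\qquad D=[1,20].$$

Let $a(n)=(n+1)^{-2/3}$ and $b(n)=(n+1)^{-1}$. The Hadamard construction of BL gives $\Delta_n=(-1)^n$. All their assumptions hold, and $\pi_w$ is their Boltzmann policy for these features. Since $R(\theta,w)=\theta(3-\sigma(w))$, we have $w(\theta)=\{10\}$ for every $\theta\in D$.

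**Proposition 2** *For every $\delta\in(0,1]$, the iterates (2.2)–(2.3) almost surely satisfy $w_n\to-10$. The limit set of $\theta_n$ is almost surely not invariant for the DI of BL, for any neighbourhood of $w(\theta)$ of radius at most one.*

*Proof* We first record an elementary fact. Let $x_{n+1}$ be the projection of $x_n+\alpha_ny_n+\xi_n$ onto a compact interval, and let $\bar x$ be a point of that interval. Suppose that $0<\alpha_n\to0$, $\sum\alpha_n=\infty$, $y_n$ is bounded and $\sum\xi_n$ converges. Suppose also that, for large $n$, $y_n\le-c<0$ whenever $x_n>\bar x$. Then $\limsup x_n\le\bar x$.

Indeed, on a late run of indices $k,\dots,n$ with $x_j>\bar x$, the projection can only lower the iterate. Thus

$$x_n\le x_k-c\sum_{j=k}^{n-1}\alpha_j+\sum_{j=k}^{n-1}\xi_j.$$

No run is infinite, and late runs start below $\bar x+o(1)$. The fact follows, as does its mirror image.

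*The faster recursion.* Put $\sigma_\pm(w)=\big(\sigma(w+\delta)\pm\sigma(w-\delta)\big)/2$. Then

$$Z_n\Delta_n=\sigma_-(w_n)+\Delta_n\sigma_+(w_n)+M_n,$$

where $M_n$ is a bounded martingale difference. Since $X_n=Z_{n-1}$ and $\Delta_n=-\Delta_{n-1}$,

$$\phi_{X_n,Z_n}\Delta_n=3\Delta_n+Z_n\Delta_n+2Z_{n-1}\Delta_{n-1}.$$

Multiply by $a(n)\theta_n/\delta$. The martingale terms give almost surely convergent series. To see this, replace $\theta_n$ by $\theta_{n-2}$, at a summable cost $O(a(n)b(n))$. The alternating terms also give convergent series, since their coefficients tend to zero and have finite total variation.

The remaining drift in (2.3) is

$$-a(n)\theta_n\big(\sigma_-(w_n)+2\sigma_-(w_{n-1})\big)/\delta\le-c\,a(n)$$

for some $c>0$. The elementary fact gives $w_n\to-10$.

*The slower recursion.* Let $t_n$ be the term multiplying $b(n)$ in (2.2), so that $|t_n|\le392$. Let $y_n$ be its conditional mean given the history before $Z_{n-1}$ is drawn. Splitting the indices modulo three shows that $\sum b(n)(t_n-y_n)$ converges almost surely.

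For large $n$, the actions $Z_{n-1},Z_n,Z'_{n+1}$ are drawn with parameters at most $-8$. They are all zero except with conditional probability at most $3e^{-8}<1/900$. When they are all zero, $t_n=9-\frac92\theta_n$. Also, $\theta_n$ is determined by the conditioning history up to $O(b(n))$. Hence, for large $n$, $y_n<-1$ if $\theta_n>3$, and $y_n>1$ if $\theta_n<3/2$. The limit set of $\theta_n$ therefore lies in $[3/2,3]$.

*The inclusion.* Let $\theta\in(1,4)$ and $w\in[9,10]$. A stationary transition goes from $(1,1)$ to $(1,1)$ except with probability below $1/900$. Thus

$$h(\theta,w)\ge\tfrac{899}{900}\cdot2(18-\theta)-\tfrac{392}{900}>27.$$

The noise values have the form $\gamma\theta\phi_y\big(\phi_{y'}-(P_w\Phi)(y)\big)$, and are at most $24$ in absolute value. Every velocity allowed by the DI on $(1,4)$ is therefore at least $3$. No nonempty subset of $[3/2,3]$ can be invariant. □

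The same proof gives $w_n\to-10$ when $\theta_n$ is held fixed, so Theorem 2 of BL fails as well. Its proof treats the state as equilibrated to $\pi_{w_n+\delta\Delta_n}$, although $\Delta_n$ changes at every step. In this example the state carries the opposite perturbation, which reverses the estimated gradient.

### 4.2 The threshold $\rho=1$

**Proposition 3** *Let $\gamma,c,\eta\in(0,1)$. There are an instance satisfying Assumptions 1–4, with $\varepsilon=0$, $\kappa\le2$ and $\rho\le1+c$, and an initial value $\theta_0$, such that the following holds for all small $\tau$. We have $\ell_\tau\le\eta\max_C\ell$, but with positive probability QG-FA with $U=B$ satisfies*

$$\overline{\operatorname{av}}\,\big(\ell(w_n)\big)\ge(1-\eta)\max_C\ell>0.$$

*Proof* Let the next state be $1$ with probability $(1+c)/2$, whatever the current state and action. Let $\phi_{1,0}=-1$ and $\phi_{i,a}=1$ otherwise. Put

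$$g=\Phi+\gamma c,\qquad C=[-\bar w,\bar w],\qquad D=[0,2/(1-\gamma)].$$

The expected value of $\min_b\phi_{j,b}$ at the next state $j$ is $-c$. Hence $Q^*=\Phi$ and $\varepsilon=0$.

Let $\beta(w)=f_w^T\Phi=(1+c)\sigma(w)-c$. Since $\phi_y^2=1$, we have $q_w(\Phi)\ge1-\gamma$. Together with $\operatorname{osc}(\Phi)\le1+c$ and $\operatorname{sp}(\Phi)=2$, this gives $\rho\le1+c$ and $\kappa\le2$. Direct calculation yields

$$\ell(w)=\frac{\gamma(1+c)\sigma(w)}{1-\gamma},\qquad B(\theta,w)=\frac{\beta(w)+\gamma c}{1-\gamma}-\theta\beta(w),$$

$$h(\theta,w)=1+\gamma c\beta(w)+\gamma\theta\beta(w)^2-\theta.$$

Put $\theta'=(1+\gamma c/4)/(1-\gamma)$ and $\theta''=(1+\gamma c/2)/(1-\gamma)$. For $\theta\ge\theta'$ in $D$, the coefficient of $\beta(w)$ in $B$ is negative and bounded away from zero. By Lemma 2, $\int(\beta(\bar w)-\beta)\,d\mu_\theta\to0$ as $\tau\to0$, uniformly over these $\theta$. At $\beta=1$, the formula for $h$ equals $1+\gamma c-(1-\gamma)\theta$.

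Taking first $\bar w$ large and then $\tau$ small, we therefore obtain $\ell_\tau\le\eta\max_C\ell$ and

$$H(\theta)\ge\frac{\gamma c}4\quad(\theta'\le\theta\le\theta''),\qquad\int\ell\,d\mu_\theta\ge(1-\eta)\max_C\ell\quad(\theta\ge\theta').$$

Start at $\theta_0=(1+\gamma c)/(1-\gamma)>\theta''$, and fix a large $n$. With positive probability, all actions in the first $n$ iterations equal $1$. All temporal differences then vanish, so $\theta_n=\theta_0$. By Corollary 1, with positive conditional probability (3.4) also holds for $\hat h_j-H(\theta_j)$, with tolerance $\gamma c/8$.

On this event, consider any later run of steps taken from $[\theta',\theta'']$. The projection is inactive during the run, and the total change in $\theta_j$ is at least $-\gamma c/8$. Since $\theta''-\theta'>\gamma c/4$ and individual steps are small, the iterates never fall below $\theta'$. Proposition 1 now gives the claim. □

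*Remark 4* Both terms of $B=f_w^TQ^w-f_w^T\Phi\theta$ are needed, even for $\gamma$ near one. Use the transitions and policies of Section 4.1, with

$$\phi_{i,a}=a-Mi,\qquad g(i,a)=\phi_{i,a}+\gamma Ma,\qquad M=\frac2{1-\gamma},\qquad D=[1/2,2].$$

Then $Q^*=\Phi$ and $\ell(w)=\gamma\sigma(w)/(1-\gamma)$. The objective $R(\theta,w)=\theta(1-M)\sigma(w)$ is minimized by the worst policy in the class. So is the scaled average cost $f_w^TQ^w=-\sigma(w)/(1-\gamma)$. With $U=B$ and $\gamma$ near one, (3.16) instead bounds the loss by $(1+6\kappa)\ell_\tau$.

## 5 Conclusions

We showed that the convergence theorem for QW-FA fails because the cyclic perturbations interact with the Markov noise. For the modified algorithm QG-FA, the differential inclusion is replaced by one explicit ODE, and local policy search by global search. With a Bellman residual as the objective, approximating $Q^*$ alone suffices for error and performance bounds whenever $\rho<1$. This threshold cannot be raised for any discount factor.

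The results are asymptotic. We give no rates, and global search can take time exponential in $1/\tau$. Convergence to a single point is proved only under (3.17). Finite-time bounds and schedules with a vanishing temperature are natural next questions.

## Appendix

**Proof of Lemma 1** By irreducibility, $I-P_w+\mathbf 1\mathbf 1^T$ is invertible and $f_w^T=\mathbf 1^T(I-P_w+\mathbf 1\mathbf 1^T)^{-1}$. Thus $f_w$ is continuously differentiable.

The matrix $W_w=(I-P_w+\mathbf 1f_w^T)^{-1}$ is continuous in $w$, hence bounded on $C^+$. It satisfies

$$\sum_{k<L}(P_w^k-\mathbf 1f_w^T)=(I-P_w^L)W_w.$$

The expected average of a bounded function over $L$ transitions is therefore within $O(1/L)$ of its stationary mean, uniformly in $w\in C^+$ and the initial state.

Given $\mathcal F_n$ and $\Delta_n$, the means of $\hat h_n$ and $\hat U_n$ are thus within $O(1/L(n))$ of $h$ and $U$ evaluated at $(\theta_n,w_n+\delta(n)\Delta_n)$. Both estimates are bounded because $D$ is compact. Uniform continuity of $h$ gives the claim for $\hat h_n$.

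Uniform continuity of $\nabla_wU$, together with $E\Delta_n=0$ and $E\Delta_n\Delta_n^T=I$, gives

$$E[\hat U_n\Delta_n\mid\mathcal F_n]=\delta(n)\nabla_wU(\theta_n,w_n)+o(\delta(n))+O(1/L(n)).$$

Since $L(n)\delta(n)\to\infty$, the formula for $E[z_n\mid\mathcal F_n]$ follows. Finally, $a(n)/\delta(n)=o(\sqrt{a(n)})$, so $z_n=\sqrt{2\tau a(n)}\,(1+o(1))\Delta_n$. This gives the remaining claims. □

**Proof of Lemma 2** The difference $[V]_\tau-\int V\,d\mu$ is $\tau$ times the relative entropy of $\mu$ with respect to the uniform distribution on $C$. It is therefore nonnegative.

Let $w^*$ minimize $V$, and let $t\in(0,1]$. The set $w^*+t(C-w^*)$ lies in $C$ and has volume $t^N\operatorname{vol}C$. On it, $V\le V(w^*)+tK_V\operatorname{diam}C$. Hence

$$[V]_\tau\le V(w^*)+tK_V\operatorname{diam}C+N\tau\log(1/t).$$

Take $t=N\tau/(N\tau+K_V\operatorname{diam}C)$. □

**Proof of Lemma 3** Equation (3.2) can be written as

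$$\tau\operatorname{div}\big(e^{-V/\tau}\nabla u\big)=e^{-V/\tau}(\bar\psi-\psi).$$

The right side has integral zero over $\Omega$. By the Lax–Milgram theorem and elliptic regularity on smooth bounded domains, the Neumann problem has a solution $u\in C^\infty(\bar\Omega)$.

Define $\chi$ on $[0,K_3]$ by $\chi(0)=0$ and

$$\chi'(r)=\frac{2K_2+1}{2K_1}\Big(e^{K_1(K_3+1-r)/(2\tau)}-1\Big).$$

Then $\chi'>0$ and $4\tau\chi''+2K_1\chi'=-(2K_2+1)$.

Suppose that $u(x)-u(y)-\chi(\|x-y\|)$ has a positive maximum over $\bar\Omega\times\bar\Omega$, attained at $(x,y)$. Then $x\ne y$. Put $e=(x-y)/\|x-y\|$, and evaluate $\chi'$ and $\chi''$ at $\|x-y\|$.

If $x\in\partial\Omega$, the derivative in $x$ along the outward normal $\mathbf n$ is $-\chi'e^T\mathbf n$. This is negative by strict convexity, which contradicts maximality. The same argument applies to $y$. Both points are therefore interior, and $\nabla u(x)=\nabla u(y)=\chi'e$.

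Take second derivatives in the direction $(e,-e)$, and in the directions $(e',e')$ as $e'$ runs through an orthonormal basis of $e^\perp$. All are nonpositive. Their sum gives

$$\operatorname{tr}\nabla^2u(x)-\operatorname{tr}\nabla^2u(y)\le4\chi''.$$

Subtracting (3.2) at the two points now yields

$$\psi(y)-\psi(x)\le4\tau\chi''+2K_1\chi'=-(2K_2+1),$$

contrary to $|\psi|\le K_2$. Thus $u(x)-u(y)\le\chi(\|x-y\|)$ for all $x,y$, and $\|\nabla u\|\le K_0:=\chi'(0)$. □
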